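\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{proposition}{\bfseries Proposition}
\newtheorem{assumption}{\bfseries Assumption}
\newtheorem{remark}{\bfseries Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\LARGE \bf A Short Convergence Proof for Distributed ADMM\\ in Digraphs via Orthogonal Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nodes that minimize the sum of their private convex costs while communicating over a strongly connected directed graph (digraph). Jiang and Charalambous solved this problem by combining the Alternating Direction Method of Multipliers (ADMM) with finite-time exact consensus, and proved an ergodic $O(1/k)$ bound on the Lagrangian gap. We give a simpler proof of that theorem, with the same constant, for nonsmooth extended-valued costs and arbitrary initial points. First, we note that the consensus and multiplier updates only split one vector into two orthogonal parts. Then, a single evaluation of the local subproblem at the optimum gives an inequality that telescopes. No subgradients, variational inequalities or matrix seminorms are used. Additionally, the same inequality gives R-linear convergence when the gradients are locally Lipschitz and the sum of the costs is strongly convex. Two examples show that the $O(1/k)$ bound can hold with equality for all $k$, and that continuous differentiability is not enough for the linear rate.
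\end{abstract}

\section{Introduction}

\subsection{Motivation}

\IEEEPARstart{M}{inimizing} a sum of privately held cost functions over a network is a basic task in estimation and learning. ADMM reduces it to local minimizations separated by averaging steps \cite{boyd}. Jiang and Charalambous \cite{JC} carry out the averaging exactly, in finitely many communication rounds, on any strongly connected digraph. Their main theorem \cite[Theorem~2]{JC} is an $O(1/k)$ bound for the two resulting algorithms, D-ADMM-FTERC and FD-ADMM-FTDT. Its proof treats the averaging step as a general convex minimization. Exact averaging, however, is an orthogonal projection onto a subspace, and using this fact removes most of the proof.

\subsection{Related Work}

Two lines of work are relevant: \emph{(i)} rate proofs for ADMM and \emph{(ii)} methods for problems posed on a subspace.

In the first, He and Yuan \cite{HY} obtained the ergodic $O(1/k)$ rate through variational inequalities, and Davis and Yin \cite{DY} through operator splitting. The analysis in \cite{JC} builds on those for undirected graphs \cite{WO} and for digraphs with approximate consensus \cite{KS}. The simplest earlier proof that we know is that of Lu and Yang \cite{LY}, who write ADMM as a proximal point method in a matrix seminorm and then conclude in four lines. We compare with it in Remark~\ref{rem:compare}. Linear rates under smoothness and strong convexity appear in \cite{DengYin} and, for a decentralized ADMM in which only the sum is strongly convex, in \cite{MJ}.

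In the second, Spingarn's method of partial inverses \cite{Spingarn} keeps the primal and dual iterates in complementary orthogonal subspaces, and is analyzed as a proximal point method for an auxiliary monotone operator. When started in those subspaces, the recursion studied here is an instance of it.

Our ingredients come from this literature. The orthogonal splitting is Spingarn's idea. The growth inequality \eqref{eq:growth} is a case of the standard three-point inequality for proximal steps \cite{CT}. The Lyapunov function is the classical one \cite{boyd}, and the descent inequality \eqref{eq:descent} is also known; see the proof in \cite{JC} and \cite[Proposition~4.6]{MDM}. What we contribute is a more direct derivation.

\subsection{Our Contributions}

\begin{itemize}
\item[1)] First, we prove \cite[Theorem~2]{JC} at full strength from one inequality per iteration and the Pythagorean theorem (Theorem~\ref{thm:main}).
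\item[2)] Next, we deduce from the same inequality an explicit R-linear rate for smooth costs with a strongly convex sum (Theorem~\ref{thm:linear}). The corresponding argument in \cite{JC} quotes the contraction from \cite{DengYin}, whereas ours proves it.
\item[3)] Finally, we show that the bound of Theorem~\ref{thm:main} is attained, and that the smoothness hypothesis of \cite[Theorem~3]{JC} has to be stronger than the continuous differentiability printed there.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and recalls exact averaging. Section~\ref{sec:problem} states the problem, and Section~\ref{sec:main} describes the iteration and its orthogonal structure. The rates are proved in Section~\ref{sec:conv}. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

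\subsection{Notation}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $I$ for the identity, and $\one$ for the vector of ones. A sequence converges Q-linearly if its distance to the limit shrinks at each step by a fixed factor less than one. It converges R-linearly if that distance is bounded by a geometric sequence tending to zero. The network is a strongly connected digraph with nodes $v_1,\dots,v_n$, and $\mathcal{D}_j^+$ is the out-degree of $v_j$.

\subsection{Finite-Time Exact Ratio Consensus (FTERC)}\label{sec:fterc}

This subsection explains how the nodes obtain an exact average. The convergence analysis, here as in \cite{JC}, uses only the fact that they do.

Node $v_j$ puts weight $1/(1+\mathcal{D}_j^+)$ on itself and on each outgoing link. The resulting matrix $P$ is column stochastic and irreducible. For an input $y\in\R^n$, node $v_j$ observes $(P^ty)_j$ and $(P^t\one)_j$ in round $t$. Let $q_j$ be the monic polynomial of least degree for which row $j$ of $q_j(P)$ vanishes.

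\begin{proposition}[\cite{SH,CYYPHJ}]\label{prop:avg}
One can write $q_j(s)=(s-1)\sum_t\beta_ts^t$, and for every $y\in\R^n$,
\[
\frac{\sum_t\beta_t(P^ty)_j}{\sum_t\beta_t(P^t\one)_j}=\frac1n\sum_{i=1}^n y_i .
\]
\end{proposition}
\begin{IEEEproof}
By the Perron--Frobenius theorem, $1$ is a simple eigenvalue of $P$ with a positive eigenvector $\pi$. Thus $q_j(1)\pi_j=(q_j(P)\pi)_j=0$, which gives the factorization. Row $j$ of $\sum_t\beta_tP^t$ is fixed under right multiplication by $P$, and is nonzero by minimality. It is therefore a nonzero multiple of $\one^{\mathsf T}$.
\end{IEEEproof}

For inputs outside a set of Lebesgue measure zero, a node can recover its coefficients $\beta_t$ from the first singular Hankel matrix formed from successive differences of its observations \cite{Yuan,CYYPHJ}. Both algorithms of \cite{JC} do this once and reuse the coefficients. They differ only in how the rounds are scheduled: D-ADMM-FTERC uses a known upper bound on $n$, while FD-ADMM-FTDT uses the termination mechanism of \cite{CH}. As in \cite{JC}, we take this subroutine as given.

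\section{Problem Formulation}\label{sec:problem}

Node $v_i$ holds a cost $f_i$, and the network seeks a minimizer of $\sum_i f_i(x)$ over $x\in\R^p$. Give each node its own copy $x_i$, stack the copies into $X\in\R^{np}$, and put
\[
F(X)=\sum_{i=1}^n f_i(x_i),\qquad \Cs=\{X: x_1=\dots=x_n\}.
\]
Let $g$ equal $0$ on the subspace $\Cs$ and $+\infty$ elsewhere. The problem is then to minimize $F(X)+g(z)$ subject to $X=z$, and its Lagrangian is
\[
L(X,z,\lambda)=F(X)+g(z)+\langle\lambda,X-z\rangle .
\]
The following hypotheses are those of \cite{JC}.

\begin{assumption}\label{as:convex}
The costs $f_i:\R^p\to\R\cup\{+\infty\}$ are proper, closed and convex.
\end{assumption}

\begin{assumption}\label{as:saddle}
There is a triple $(X^*,z^*,\lambda^*)$ such that, for all $X,z,\lambda\in\R^{np}$,
\begin{equation}\label{eq:saddle}
L(X^*,z^*,\lambda)\le L^*\coloneqq L(X^*,z^*,\lambda^*)\le L(X,z,\lambda^*).
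\end{equation}
\end{assumption}

\section{Main Results}\label{sec:main}

Fix $\rho>0$ and arbitrary $z^0,\lambda^0\in\R^{np}$. Replacing each block of a vector by the average of all blocks is the orthogonal projection $\Pi$ onto $\Cs$. Hence both algorithms perform the recursion \cite[(26)--(28)]{JC}
\begin{align}
X^{k+1}&=\operatorname*{argmin}_X\,F(X)+\langle\lambda^k,X\rangle+\frac\rho2\|X-z^k\|^2,\label{eq:x}\\
z^{k+1}&=\Pi\,(X^{k+1}+\lambda^k/\rho),\label{eq:z}\\
\lambda^{k+1}&=\lambda^k+\rho\,(X^{k+1}-z^{k+1}).\label{eq:l}
\end{align}
The minimizer in \eqref{eq:x} exists and is unique by Assumption~\ref{as:convex}. Steps \eqref{eq:x} and \eqref{eq:l} are local, and \eqref{eq:z} is computed coordinatewise as in Section~\ref{sec:fterc}.

Substituting \eqref{eq:z} into \eqref{eq:l} gives $\lambda^{k+1}/\rho=(I-\Pi)(X^{k+1}+\lambda^k/\rho)$. So the last two steps merely split the vector $X^{k+1}+\lambda^k/\rho$ into orthogonal parts. In particular,
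\begin{equation}\label{eq:orth}
z^{k+1}\in\Cs,\qquad \lambda^{k+1}\in\Cs^\perp\qquad(k\ge0).
\end{equation}
A splitting of this kind preserves the sum of squared lengths, so only step \eqref{eq:x} will need an estimate.

\section{Convergence Analysis}\label{sec:conv}

We use one elementary fact. If $\phi-\|\cdot\|^2$ is proper and convex, $\phi(0)$ is finite, and $e$ minimizes $\phi$, then
\begin{equation}\label{eq:growth}
\phi(0)\ge\phi(e)+\|e\|^2 .
\end{equation}
Indeed, for $0<t<1$,
\[
\phi(e)\le\phi(te)\le t\phi(e)+(1-t)\phi(0)-t(1-t)\|e\|^2 .
\]
Thus $\phi(0)\ge\phi(e)+t\|e\|^2$, and we let $t\to1$.

\subsection{$O(1/k)$ Convergence Rate}

\begin{theorem}[{\cite[Theorem~2]{JC}}]\label{thm:main}
Under Assumptions~\ref{as:convex} and~\ref{as:saddle}, the averages $\bar X^k=\frac1k\sum_{s=1}^kX^s$ and $\bar z^k=\frac1k\sum_{s=1}^kz^s$ of the iterates \eqref{eq:x}--\eqref{eq:l} satisfy, for every $k\ge1$,
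\begin{equation}\label{eq:rate}
\begin{aligned}
0&\le L(\bar X^k,\bar z^k,\lambda^*)-L(X^*,z^*,\lambda^*)\\
&\le\frac1k\Big(\frac1{2\rho}\|\lambda^*-\lambda^0\|^2+\frac\rho2\|X^*-z^0\|^2\Big).
\end{aligned}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Since $F$ and $g$ are proper, $L^*$ is finite. A linear function that is bounded on one side on a subspace vanishes there. Varying $\lambda$, and then $z\in\Cs$, in \eqref{eq:saddle} therefore gives $X^*=z^*\in\Cs$ and $\lambda^*\in\Cs^\perp$. So for every $z\in\Cs$ the gap $L(X^*+y,z,\lambda^*)-L^*$ equals
\[
G(y)\coloneqq F(X^*+y)-F(X^*)+\langle\lambda^*,y\rangle,
\]
which is convex and, by \eqref{eq:saddle}, nonnegative. Write
\[
e^k=X^k-X^*,\quad a^k=z^k-X^*,\quad u^k=(\lambda^k-\lambda^*)/\rho,
\]
and $R_k=(\|a^k\|^2+\|u^k\|^2)^{1/2}$.

By \eqref{eq:x}, the vector $e^{k+1}$ minimizes
\[
\phi(y)=\tfrac2\rho G(y)+\|y-a^k\|^2+2\langle u^k,y\rangle+\|u^k\|^2 .
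\]
As $\phi(0)=R_k^2$, inequality \eqref{eq:growth} reads
\begin{equation}\label{eq:one}
R_k^2\ge\tfrac2\rho G(e^{k+1})+\|e^{k+1}-a^k\|^2+\|e^{k+1}+u^k\|^2 .
\end{equation}
By \eqref{eq:l}, $e^{k+1}+u^k=a^{k+1}+u^{k+1}$, and $a^{k+1}\perp u^{k+1}$ by \eqref{eq:orth}. The last term of \eqref{eq:one} is thus $R_{k+1}^2$, that is,
\begin{equation}\label{eq:descent}
\tfrac2\rho G(e^{k+1})+\|e^{k+1}-a^k\|^2\le R_k^2-R_{k+1}^2 .
\end{equation}
Summing and using the convexity of $G$, we get
\[
0\le G(\bar X^k-X^*)\le\frac1k\sum_{s=1}^kG(e^s)\le\frac{\rho R_0^2}{2k}.
\]
Since $\bar z^k\in\Cs$, this is \eqref{eq:rate}.
\end{IEEEproof}

\begin{remark}\label{rem:compare}
The proof in \cite{JC} writes optimality conditions for both subproblems, adds subgradient inequalities for $F$ and $g$, and expands two cross terms into eight squares with a four-point identity. Here those steps are replaced by \eqref{eq:one} and the Pythagorean theorem.

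The four-line argument of \cite[Theorem~1]{LY} is preceded by a reduction \cite[Lemma~3]{LY}, which assembles the optimality conditions of both subproblems and the multiplier update into an inclusion with a $3\times3$ block semidefinite matrix. Moreover, the cycle there starts at the $z$-update. In our indexing, the resulting bound concerns the average of $X^2,\dots,X^{k+1}$ and depends on $(X^1,\lambda^0)$. To reach \eqref{eq:rate} from it, one still needs an estimate for the first $X$-update, such as \eqref{eq:one} with $k=0$. The proof above shows that this extra estimate, repeated, suffices by itself.

The saving comes from $\Cs$ being a subspace, which is the setting of \cite{JC}. The proofs in \cite{HY,LY} also cover general $g$ and general linear constraints, and ours does not.
\end{remark}

\begin{remark}
Orthogonality is used only for the new iterate. Hence we do not need $z^0\in\Cs$ or $\lambda^0\in\Cs^\perp$, as the method of partial inverses does. This matters because the nodes in \cite{JC} choose their initial values at random.
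\end{remark}

\subsection{Linear Convergence Rate}

We keep the notation of the preceding proof. By \eqref{eq:descent}, $R_k$ is nonincreasing and $\|e^{k+1}-a^k\|\le R_k$. Since also $\|a^k\|\le R_k$, Assumptions~\ref{as:convex} and~\ref{as:saddle} already give
\begin{equation}\label{eq:Xbound}
\|X^{k+1}-X^*\|\le2R_k\le2R_0 .
\end{equation}
The ``approximate'' R-linear convergence of \cite[Theorem~3]{JC} consists of a bound of this type together with Q-linear convergence of $(z^k,\lambda^k)$. We obtain the latter by the standard device of an error bound (see, e.g., \cite{PVZ}), which here can be checked directly.

\begin{assumption}\label{as:smooth}
Each $f_i$ is differentiable on $\R^p$, with a locally Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{as:strong}
There is $\mu>0$ such that $\langle\nabla F(X)-\nabla F(Y),X-Y\rangle\ge\mu\|X-Y\|^2$ for all $X,Y\in\Cs$.
\end{assumption}

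Assumption~\ref{as:strong} is taken from \cite{JC} and constrains only the sum of the costs. Assumption~\ref{as:smooth} covers smooth costs in the usual sense of Lipschitz gradients. The abstract of \cite{JC} asks for smoothness, but its Assumption~4 asks only for continuous gradients. Section~\ref{sec:counter} shows that the latter is insufficient.

\begin{theorem}\label{thm:linear}
Let Assumptions~\ref{as:convex}--\ref{as:strong} hold, let $\ell$ be a Lipschitz constant of $\nabla F$ on the closed ball of radius $2R_0$ about $X^*$, and put
\[
\kappa=\frac{(\ell+\rho)(\ell+\rho+\mu)}{\mu\rho}>1,\qquad\theta=\sqrt{1-\kappa^{-2}} .
\]
Then, for every $k\ge1$,
\[
R_{k+1}\le\theta R_k,\qquad\|X^{k+1}-X^*\|\le2R_0\,\theta^{k-1}.
\]
\end{theorem}

\begin{IEEEproof}
Fix $k\ge1$ and write $e=e^{k+1}$, $a=a^k\in\Cs$ and $u=u^k\in\Cs^\perp$. Both $e$ and $a$ have norm at most $2R_0$. From $\nabla\phi(e)=0$,
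\[
w\coloneqq\nabla G(a)+\rho u=\nabla G(a)-\nabla G(e)+\rho(a-e),
\]
so $\|w\|\le(\ell+\rho)\|e-a\|$. Because $0$ minimizes $G$, we have $\nabla G(0)=0$. Therefore
\[
\mu\|a\|^2\le\langle\nabla G(a),a\rangle=\langle w,a\rangle,\qquad
\rho\|u\|\le\|w\|+\ell\|a\| .
\]
The first inequality gives $\|a\|\le\|w\|/\mu$, and with the second,
\[
R_k\le\|a\|+\|u\|\le\frac{\ell+\rho+\mu}{\mu\rho}\|w\|\le\kappa\|e-a\| .
\]
Now \eqref{eq:descent} yields $R_{k+1}^2\le(1-\kappa^{-2})R_k^2$, and \eqref{eq:Xbound} gives the bound on $X^{k+1}$.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

In both examples $p=1$ and the origin is a saddle point.

\subsection{Equality in the $O(1/k)$ Bound}

The absolute value is a customary test case for such bounds. Let $f_i(x)=\rho|x|$, $z^0=\one$ and $\lambda^0=-\rho\one$. At the first step each node minimizes $\rho(|x|-x)+\frac\rho2(x-1)^2$, so $X^1=\one$. Then $z^1=\lambda^1=0$, and all later iterates vanish. Hence $\bar X^k=\one/k$, and the gap and its upper bound in \eqref{eq:rate} both equal $\rho n/k$ for every $k\ge1$.

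\subsection{Sublinear Convergence with Continuous Gradients}\label{sec:counter}

Let $n=2$, $\rho=1$ and
\[
f_1(x)=f_2(x)=\tfrac12x^2+\tfrac23|x|^{3/2}.
\]
These costs are continuously differentiable and strongly convex, and the origin is the only saddle point. Step \eqref{eq:x} gives
\begin{equation}\label{eq:ex}
2|x_i^{k+1}|+|x_i^{k+1}|^{1/2}=|z_i^k-\lambda_i^k| .
\end{equation}
Take any start with $R_0<1/4$ and $\|z^1\|<\|\lambda^1\|$. Such starts form an open set. It contains $z^0=0$, $\lambda^0=(-t,t)$ for small $t>0$, since then $z^1=0$ by symmetry and $|x_i^1|\le t/2$.

For $k\ge1$ we have $\|z^k-\lambda^k\|=R_k<1/4$ by \eqref{eq:orth}. The left side of \eqref{eq:ex} then lies between $|x_i^{k+1}|^{1/2}$ and $3|x_i^{k+1}|^{1/2}$, so
\begin{equation}\label{eq:ex2}
R_k^2/9\le\|X^{k+1}\|_1\le R_k^2 .
\end{equation}
Put $t_k=\|\lambda^k\|<1/4$. If $\|z^k\|\le t_k$, then $\|X^{k+1}\|\le2t_k^2\le t_k/2$. As $z^{k+1}=\Pi X^{k+1}$ and $\lambda^{k+1}=\lambda^k+(I-\Pi)X^{k+1}$, it follows that
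\[
t_{k+1}\ge t_k-2t_k^2\ge t_k/2\ge\|z^{k+1}\| .
\]
By induction this holds for all $k\ge1$, with $t_k>0$, and it implies $1/t_{k+1}-1/t_k\le4$. Thus $R_k\ge t_k\ge c/k$ for some $c>0$, and $\|X^{k+1}\|_1\ge c^2/(9k^2)$ by \eqref{eq:ex2}. Neither $(z^k,\lambda^k)$ nor $X^k$ converges linearly to the solution.

\section{Conclusions and Future Directions}\label{sec:concl}

\subsection{Conclusions}

With exact averaging, the consensus and multiplier updates of distributed ADMM form an orthogonal splitting. The $O(1/k)$ theorem of Jiang and Charalambous then follows by evaluating the local subproblem at the optimum and summing. Its constant cannot be lowered, and the same inequality leads to a linear rate for smooth costs with a strongly convex sum.

\subsection{Future Directions}

We have not optimized the factor $\theta$ in Theorem~\ref{thm:linear}. It would also be useful to find an equally short analysis for approximate consensus, as in \cite{KS}, where \eqref{eq:orth} holds only up to an error.

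\end{document}
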